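# BEST CONSTANTS IN THE CONDITION NUMBER THEOREM OF LINEAR-QUADRATIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a nonzero convex quadratic form under linear equality constraints, in a reflexive Banach space of dimension at least two. We find the best constants, independent of the constraint, that compare the distance to ill-conditioning with the reciprocal of the condition number. The lower constant is 1. The upper one is given by a variational formula. It lies between $(\sqrt\kappa-1)/2$ and $\sqrt\kappa$, where $\kappa$ is the ratio of the extreme values of the form on the unit sphere, and it equals $(\kappa+1)/(2\sqrt\kappa)$ in Hilbert spaces. For non-coercive forms a sharp square root law holds instead. For conic constraints, where solutions are not required to be unique, the upper constant grows by at most 1. For such constraints in Hilbert spaces we obtain the constant $(\kappa+1)/(2\sqrt{\kappa+1}-1)$, which is optimal for every $\kappa\ge10$.

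**Key words.** Condition number theorem, distance to ill-conditioning, linear-quadratic optimization, conic constraints, Kantorovich inequality.

**AMS subject classifications.** 49K40, 90C31, 49N10, 90C20.

## 1. Introduction

The condition number of a problem measures how far its solution moves under small changes of the data. A condition number theorem compares its reciprocal with the distance from the problem to the ill-conditioned ones. The model is the Eckart–Young theorem; see [2].

In optimization the subject has developed along two lines. Renegar [10] defines conditioning through the distance to infeasibility, and this distance is computed in Banach spaces in [4, 7]. A related radius theorem for monotone mappings and second order conditions is in [3]. Zolezzi starts instead from the sensitivity of the minimizer. He proved an exact theorem for unconstrained convex quadratic forms in [13], and bounds for mathematical programs, with a distance based on Kojima functions, in [15, 16].

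The result improved here is the main theorem of Zolezzi's paper [14]. It concerns the problem $P=(A,S)$ of minimizing $\frac12\langle Ax,x\rangle$ subject to $Sx=0$ in a reflexive Banach space $E$, under perturbations of the linear term and of the right-hand side. Suppose that
$$\alpha\|x\|^2\le\langle Ax,x\rangle\le\omega\|x\|^2,\qquad \|S\|\le C,\qquad \|S^*u\|\ge k_0\|u\|$$
with positive constants. By [14, Corollary 13],
$$\frac{C_1}{\operatorname{cond}(P)}\le \operatorname{dist}(P,IC)\le\frac{C_2}{\operatorname{cond}(P)}, \tag{1}$$
where $IC$ is the set of ill-conditioned problems. The constants obtained there satisfy $C_1<k_0^2\alpha/(C^2\omega)$ and $C_2>C^2\omega/(k_0^2\alpha)$. Since the hypotheses keep $\operatorname{cond}(P)$ bounded, they do not allow $P$ to approach $IC$.

Our aim is to remove the bounds on $S$ and to find the best constants. For $A\neq0$ let $\kappa\in[1,+\infty]$ be the ratio of the supremum to the infimum of $\langle Ax,x\rangle$ on the unit sphere. The following statements concern well-conditioned problems, with $\dim E\ge2$.

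* Inequality (1) always holds with $C_1=1$. The least $C_2$ valid for all $S$ is a number $\Gamma(A)$, defined in (11), which lies between $(\sqrt\kappa-1)/2$ and $\sqrt\kappa$. In Hilbert spaces it equals $(\kappa+1)/(2\sqrt\kappa)$ (Lemma 7 and Theorem 8). Hence a theorem uniform in $S$ holds exactly when $A$ is coercive.

* If $\ker S\ne\{0\}$, then $\operatorname{dist}(P,IC)\le2\sqrt{\|A\|/\operatorname{cond}(P)}$, with no coercivity assumption on $E$. In Hilbert spaces the factor 2 becomes 1. The exponent and both factors are optimal (Theorem 10).

* For constraints $x\in D$, $Sx\in K$ given by arbitrary closed convex cones, with solutions allowed to be nonunique, (1) holds with $C_1=1$ and $C_2=\Gamma(A)+1$. In Hilbert spaces it holds with $C_2=(\kappa+1)/(2\sqrt{\kappa+1}-1)$, which is attained for every $\kappa\ge10$ (Theorem 11). We do not determine the best conic constant in the remaining cases.

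Several tools come from earlier work. Lemma 1 is a case of the theorem of Lewis [7], which extends one of Renegar [10]. For matrices, minimal perturbations that create a kernel and preserve semidefiniteness were studied by Mehl, Mehrmann and Sharma [8] in the spectral norm, and by Mehl, Mehrmann and Wojtylak [9] in the Frobenius norm. The Hilbert space part of Lemma 3 is essentially in [8], and the operator $B_1$ in its proof is a Banach space version of the perturbation used in [9]. The number $(\kappa+1)/(2\sqrt\kappa)$ is Kantorovich's constant, the reciprocal of the cosine of $A$ in the sense of [5]. Oblique projections are used in stability estimates in [12], and sharp stability estimates for saddle point systems are given in [6].

Section 2 fixes the setting, and section 3 characterizes well-conditioned problems. Section 4 gives formulas for the distance and for the condition number. The main results are in section 5. Section 6 treats matrices and Ritz approximations.

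## 2. Notation and basic notions

Let $E,F$ be real Banach spaces with $E$ reflexive. Fix closed convex cones $D\subset E$ and $K\subset F$, with $D\neq\{0\}$ and $K\ne F$. We speak of *equality constraints* when $D=E$ and $K=\{0\}$; this is the setting of [14]. Put
$$\theta=1\ \text{ if $E$ is a Hilbert space},\qquad \theta=2\ \text{ otherwise}.$$

Let $N$ be the set of bounded, symmetric, nonnegative operators $E\to E^*$. For $u,v\in E^*$, the operator $u\otimes v$ is $x\mapsto\langle v,x\rangle u$. If $A\in N$, the Cauchy–Schwarz inequality gives
$$\|Ax\|^2\le\|A\|\langle Ax,x\rangle,\qquad \|A\|=\sup_{\|x\|=1}\langle Ax,x\rangle. \tag{2}$$
For $A\ne0$ put $\kappa=\kappa(A)=\|A\|/\inf_{\|x\|=1}\langle Ax,x\rangle$. Thus $\kappa<\infty$ means that $A$ is coercive.

A problem is a pair $P=(A,S)$ with $A\in N$ and $S:E\to F$ bounded and linear. For $b\in F$ and $p\in E^*$, let $m(b,p)$ be the set of minimizers of
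$$\tfrac12\langle Ax,x\rangle-\langle p,x\rangle\qquad\text{subject to}\qquad x\in D,\quad Sx-b\in K .$$
By convexity, a feasible $x$ belongs to $m(b,p)$ if and only if
$$\langle Ax-p,z-x\rangle\ge0\quad\text{for every feasible }z. \tag{3}$$

We call $P$ *well-conditioned* if

I) $m(b,p)\ne\emptyset$ for all $b,p$;

II) there is a constant $c$ such that $\|x\|\le c(\|b\|+\|p\|)$ for all $b,p$ and all $x\in m(b,p)$.

The least such $c$ is $\operatorname{cond}(P)$. All other problems form the set $IC$. Since $m(tb,tp)=t\,m(b,p)$ for $t>0$, it is equivalent to require I) and II) only for small $b,p$.

For equality constraints, (3) shows that the difference of two elements of $m(b,p)$ lies in $m(0,0)$, which is $\{0\}$ by II). Uniqueness is then automatic, and our definitions coincide with those of [14].

As in [14], the distance between $(A,S)$ and $(B,T)$ is $\|A-B\|+\|S-T\|$. For a well-conditioned $P$ we abbreviate
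$$c=\operatorname{cond}(P),\qquad d=\operatorname{dist}(P,IC).$$

## 3. Characterization of well-conditioned problems

The set $U=\{Sx-k: x\in D,\ \|x\|\le1,\ k\in K\}$ is convex and contains $0$. It is closed because $E$ is reflexive. It differs from $F$: otherwise, for each $b$ we could write $nb=Sx_n-k_n$ with $\|x_n\|\le1$, and $-b=\lim k_n/n$ would lie in $K$.

Let $\sigma=\sigma(S)\ge0$ be the radius of the largest closed ball centred at $0$ and contained in $U$. If $\sigma>0$, then
$$\text{for every $b\in F$ there is $z\in D$ with } Sz-b\in K,\quad\|z\|\le\|b\|/\sigma. \tag{4}$$
Put also
$$\mu=\mu(A,S)=\inf\{\|Ax\|+\operatorname{dist}(Sx,K): x\in D,\ \|x\|=1\}.$$

The next lemma is known [7]. We include the short proof.

**LEMMA 1.** *(a) $\sigma(T)\ge\sigma(S)-\|S-T\|$.*

*(b) If $r>\sigma(S)$, there are $T$ and $b$ such that $\|S-T\|\le r$ and no $x\in D$ satisfies $Tx-b\in K$.*

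*Proof.* (a) We may assume $\|S-T\|<\sigma$. Starting from $b_0=b$, choose $z_n$ for $b_n$ by (4), and put $b_{n+1}=(S-T)z_n$. Then $\|b_{n+1}\|\le\|S-T\|\,\|b_n\|/\sigma$ and $Tz_n-b_n+b_{n+1}\in K$. Hence $z=\sum z_n\in D$ satisfies $Tz-b\in K$ and $\|z\|\le\|b\|/(\sigma-\|S-T\|)$.

(b) Take $b\notin U$ with $\|b\|\le r$. By separation there is $u\in F^*$ with $\langle u,b\rangle=1$ and $u\le1$ on $U$. Thus $u\ge0$ on $K$, and $\langle S^*u,x\rangle\le\|x\|$ on $D$. The sandwich form of the Hahn–Banach theorem gives $\varphi\in E^*$ with $\|\varphi\|\le1$ and $\varphi\ge S^*u$ on $D$.

Let $Tx=Sx-\langle\varphi,x\rangle b$. For $x\in D$ and $k\in K$ we have $\langle u,Tx-k\rangle\le0$, so $Tx-k\ne b$. ∎

**THEOREM 2.** *$P$ is well-conditioned if and only if $\sigma>0$ and $\mu>0$. In this case $\min\{\sigma,\mu\}\ge1/c$.*

*Proof.* Let $P$ be well-conditioned. Every $b$ admits a feasible point of norm at most $c\|b\|$, so $c>0$ and $\sigma\ge1/c$. If $x\in D$ and $k\in K$, then $x\in m(Sx-k,Ax)$ by (3). Hence $\|x\|\le c(\|Ax\|+\|Sx-k\|)$, which gives $\mu\ge1/c$.

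Conversely, let $\sigma,\mu>0$ and $\|b\|+\|p\|\le1$. Take $z$ as in (4), and let $L$ be the set of feasible points whose objective value does not exceed that of $z$. For $x\in L$ we have $\langle Ax,x\rangle\le2\|x\|+C$, where $C=\|A\|/\sigma^2+2/\sigma$. By (2),
$$\mu\|x\|\le\|Ax\|+\|b\|\le\sqrt{\|A\|(2\|x\|+C)}+1 .$$
So $L$ is bounded, uniformly in $b,p$. It is also closed and convex, hence weakly compact, and the objective attains its minimum there. Conditions I) and II) follow by homogeneity. ∎

## 4. Formulas for the distance and for the condition number

For $A\in N$ and a unit vector $x$, define
$$\delta_A(x)=\inf\{\|A-B\|: B\in N,\ Bx=0\}.$$
Clearly $\delta_A(x)\le\|A\|$, and
$$\delta_A(x)\le\|A-B\|+\delta_B(x)\qquad(B\in N). \tag{5}$$

**LEMMA 3.** *Let $x,y$ be unit vectors. Then*

*(a) $\|Ax\|\le\delta_A(x)\le\theta\|Ax\|$;*

*(b) $\delta_A(x)\le\sqrt\kappa\,\langle Ax,x\rangle$ if $A$ is coercive;*

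*(c) $|\delta_A(x)-\delta_A(y)|\le4\|A\|\,\|x-y\|$.*

*Proof.* The first inequality in (a) is obvious. Put $g=Ax$ and $a=\langle g,x\rangle$. If $a=0$, then $g=0$ by (2) and $\delta_A(x)=0$. So let $a>0$. Choose $f\in E^*$ with $\|f\|=\langle f,x\rangle=1$, and put
$$k=g-af,\qquad B_s=A-\frac{g\otimes g}{a}+s\,\frac{k\otimes k}{a}\qquad(s\ge0).$$
The Cauchy–Schwarz inequality gives $B_s\in N$. Since $\langle k,x\rangle=0$, we have $B_sx=0$.

(a) Let $\varepsilon=a/\|g\|\le1$, $e=g/\|g\|$ and $s=1/(1+\varepsilon^2)$. Then
$$A-B_s=s\|g\|\,\big[\varepsilon(e\otimes e-f\otimes f)+e\otimes f+f\otimes e\big].$$
For $\xi,\eta,\xi',\eta'\in[-1,1]$ we have $|\xi\xi'-\eta\eta'|+|\xi\eta'+\eta\xi'|\le2$. Indeed, by convexity in each variable it suffices to check the values $\pm1$, and there one of the two terms vanishes. So the bracket has norm at most 2, and $\delta_A(x)\le2\|g\|$.

If $E$ is a Hilbert space, identify $E^*$ with $E$, so that $f=x$ and $k\perp x$. If $k=0$, then $A-B_s=a\,x\otimes x$ has norm $\|g\|$. Otherwise take $s=1+a^2/\|k\|^2$. Then $A-B_s$ vanishes on $\{x,k\}^\perp$, and in the basis $x,\ k/\|k\|$ it has the matrix
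$$\begin{pmatrix}a&\|k\|\\ \|k\|&-a\end{pmatrix}.$$
Its norm is $(a^2+\|k\|^2)^{1/2}=\|g\|$.

(b) We have $A-B_1=\frac12(f\otimes h+h\otimes f)$, where $h=2g-af$. Moreover $h=aJ^*f$, where $Jv=2a^{-1}\langle g,v\rangle x-v$. The reflection $J$ preserves the form $\langle Av,v\rangle$, so $\|J\|\le\sqrt\kappa$. Hence $\|A-B_1\|\le\|h\|\le a\sqrt\kappa$.

(c) In the definition of $\delta_A(y)$ we may restrict to $\|A-B\|\le\|A\|$, so that $\|B\|\le2\|A\|$. For such $B$, (5) and (a) give
$$\delta_A(x)\le\|A-B\|+2\|B(x-y)\|\le\|A-B\|+4\|A\|\,\|x-y\|.$$
Take the infimum over $B$, then exchange $x$ and $y$. ∎

**THEOREM 4.** *If $P$ is well-conditioned, then $d=\min\{\sigma,\nu\}$, where*
$$\nu=\inf\{\delta_A(x)+\operatorname{dist}(Sx,K): x\in D,\ \|x\|=1\}.$$
*In particular*
$$1/c\le\min\{\sigma,\mu\}\le d\le\min\{\sigma,\theta\mu\}. \tag{6}$$

*Proof.* Lemma 1(b) gives $d\le\sigma$. Let $x\in D$ be a unit vector, $k\in K$, and $B\in N$ with $Bx=0$. Choose $f$ with $\|f\|=\langle f,x\rangle=1$ and put $Ty=Sy-\langle f,y\rangle(Sx-k)$. Then $Tx=k$, so $\mu(B,T)=0$ and $(B,T)\in IC$. Thus $d\le\|A-B\|+\|Sx-k\|$, and $d\le\nu$.

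Conversely, let $(B,T)\in IC$ with $\|S-T\|<\sigma$. By Lemma 1(a) and Theorem 2, there are unit vectors $x_n\in D$ with $\|Bx_n\|+\operatorname{dist}(Tx_n,K)\to0$. By (5) and Lemma 3(a),
$$\nu\le\|A-B\|+2\|Bx_n\|+\|S-T\|+\operatorname{dist}(Tx_n,K).$$
Hence $\nu\le\|A-B\|+\|S-T\|$, and the formula follows. Lemma 3(a) gives $\mu\le\nu\le\theta\mu$, and Theorem 2 completes (6). ∎

In the rest of this section the constraints are equalities.

**LEMMA 5.** *Let $P$ be well-conditioned. Then $m(b,p)=Rb+Gp$ with bounded linear operators $R,G$, and $c=\max\{\|R\|,\|G\|\}$. The operator $Q=RS$ is a projection, and $\Pi=I-Q$ projects onto $\ker S$. For $y\in E$, $w\in\ker S$ and $p\in E^*$,*
$$\langle AQy,w\rangle=0,\qquad Gp\in\ker S,\qquad \langle AGp,w\rangle=\langle p,w\rangle. \tag{7}$$
*Moreover*
$$d\,\|R\|\le\sigma\|R\|\le\|Q\|. \tag{8}$$

*Proof.* By (3), $x=m(b,p)$ exactly when $Sx=b$ and $Ax-p$ vanishes on $\ker S$. These conditions are linear and their solution is unique. This gives $R$, $G$, the identity $SR=I$ and (7). The formula for $c$, an analogue of [14, Theorem 5], follows from II). With $z$ as in (4) we have $Rb=Qz$, which gives (8). ∎

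The following problems will show that our estimates are optimal.

**LEMMA 6.** *Let $\dim E\ge2$, $A\in N$, $\|x\|=1$ and $a=\langle Ax,x\rangle>0$. Let $F=E/\mathbb Rx$, and let $S$ be $8\|A\|$ times the quotient map. Then $(A,S)$ is well-conditioned, and*
$$\|S\|=\sigma=8\|A\|,\qquad d=\delta_A(x),\qquad c=1/a.$$

*Proof.* The values of $\|S\|$ and $\sigma$ are clear. Let $\|y\|=1$ and $\eta=\operatorname{dist}(y,\mathbb Rx)$. One of $\pm x$ is within $2\eta$ of $y$. By Lemma 3(c),
$$\delta_A(y)+\|Sy\|=\delta_A(y)+8\|A\|\eta\ge\delta_A(x),$$
with equality at $y=x$. So $\nu=\delta_A(x)>0$ and $\mu\ge\nu/2>0$. By Theorems 2 and 4, the problem is well-conditioned and $d=\delta_A(x)$.

By (7), $Gp=\langle p,x\rangle x/a$ and $\Pi y=\langle Ax,y\rangle x/a$. Thus $\|G\|=1/a$ and $\|Q\|\le1+\|A\|/a\le2\|A\|/a$. Now (8) gives $\|R\|\le1/(4a)$, so $c=1/a$. ∎

We shall also need one computation on $\ell_\infty^2$, the plane with the maximum norm. Let $0<\varepsilon\le1$, $\lambda\ge0$ and
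$$\langle Ay,y\rangle=\lambda y_1^2+y_2^2,\qquad x=(1,\varepsilon). \tag{9}$$
Every $B\in N$ with $Bx=0$ has the form $\langle By,y\rangle=s(y_2-\varepsilon y_1)^2$ with $s\ge0$. Evaluating $A-B$ at $y=(1,\pm1)$ gives
$$\|A-B\|\ge|1+\lambda-s(1+\varepsilon^2)|+2s\varepsilon.$$
Since $2\varepsilon\le1+\varepsilon^2$, it follows that
$$\delta_A(x)\ge\frac{2\varepsilon(1+\lambda)}{1+\varepsilon^2}. \tag{10}$$

## 5. Condition number theorems

For $0\ne A\in N$ define
$$\Gamma(A)=\sup\left\{\frac{\delta_A(x)}{\langle Ax,x\rangle}: \|x\|=1,\ \langle Ax,x\rangle>0\right\}\in[1,+\infty]. \tag{11}$$
By Lemma 3(a),
$$\|Ax\|\,\|x\|\le\Gamma(A)\langle Ax,x\rangle\qquad\text{whenever }\langle Ax,x\rangle>0. \tag{12}$$
We first estimate this number, and then show that it is the best constant.

**LEMMA 7.** *Let $0\ne A\in N$.*

*(a) $(\sqrt\kappa-1)/2\le\Gamma(A)\le\sqrt\kappa$. In particular, $\Gamma(A)$ is finite if and only if $A$ is coercive.*

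*(b) If $E$ is a Hilbert space and $\kappa<\infty$, then $\Gamma(A)=(\kappa+1)/(2\sqrt\kappa)$.*

*(c) $\Gamma(A)=1$ if and only if $\kappa=1$.*

*(d) For every $\kappa_0\ge2$ there is $A$ on $\ell^2_\infty$ with $\kappa(A)=\kappa_0$ and $\Gamma(A)\ge\sqrt{\kappa_0-1}$.*

*Proof.* (a) The upper bound is Lemma 3(b). Let $\langle Au,u\rangle\le1=\langle Av,v\rangle$. Changing the sign of $u$ if necessary, assume $t=\langle Au,v\rangle\ge0$. For $x=u+v$ we have $\langle Ax,v\rangle=1+t$ and $0<\langle Ax,x\rangle\le2(1+t)$. By (12),
$$\Gamma(A)\ge\frac{\|x\|}{2\|v\|}\ge\frac12\left(\frac{\|u\|}{\|v\|}-1\right).$$
The supremum of $\|u\|/\|v\|$ over such pairs is $\sqrt\kappa$, also when $\kappa=\infty$.

(b) Here $\delta_A(x)=\|Ax\|$, so the assertion is Kantorovich's inequality together with its sharpness. We recall the argument. Let $\alpha\le\omega$ be the extreme points of the spectrum of $A$. For $\|x\|=1$, the inequality $(A-\alpha I)(\omega I-A)\ge0$ gives
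$$(\alpha+\omega)\langle Ax,x\rangle\ge\|Ax\|^2+\alpha\omega\ge2\sqrt{\alpha\omega}\,\|Ax\|.$$
If $\alpha<\omega$, take unit approximate eigenvectors $u_n,v_n$ for $\alpha,\omega$. Then $\langle u_n,v_n\rangle\to0$, and equality is approached by normalizing $\sqrt\omega\,u_n+\sqrt\alpha\,v_n$. The case $\alpha=\omega$ is trivial.

(c) If $\kappa=1$, then $\Gamma(A)=1$ by (a). Conversely let $\Gamma(A)=1$. By (a), $|x|=\langle Ax,x\rangle^{1/2}$ is an equivalent Hilbert norm. If $|x|=|y|=1$, then (12) gives $\langle Ax,y\rangle\le\|y\|/\|x\|$.

Join two independent $|\cdot|$-unit vectors $x,y$ by a great circle arc of length $\vartheta$, and cut it into $n\ge2$ equal parts. Multiplying the $n$ inequalities gives $\|y\|/\|x\|\ge\cos^n(\vartheta/n)$, and the right side tends to 1. By symmetry $\|x\|=\|y\|$. So the two norms are proportional and $\kappa=1$.

(d) In (9) take $\varepsilon=(\kappa_0-1)^{-1/2}$ and $\lambda=\varepsilon^2$. Then $\kappa(A)=\kappa_0$ and $\langle Ax,x\rangle=2\varepsilon^2$, while $\delta_A(x)\ge2\varepsilon$ by (10). ∎

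**THEOREM 8.** *Let $0\neq A\in N$. For every $F$ and every well-conditioned problem $P=(A,S)$ with equality constraints,*
$$\frac1{\operatorname{cond}(P)}\le\operatorname{dist}(P,IC)\le\frac{\Gamma(A)}{\operatorname{cond}(P)}.$$
*The first inequality is an equality when $\ker S=\{0\}$. If $\dim E\ge2$, the supremum of $\operatorname{dist}(P,IC)\operatorname{cond}(P)$ over all such $F$ and $S$ is exactly $\Gamma(A)$.*

*Proof.* The lower bound is (6). If $\ker S=\{0\}$, then $G=0$ and $Q=I$, so $dc\le1$ by (8).

For the upper bound we may assume $\Gamma=\Gamma(A)<\infty$, so that $A$ is coercive. Let $x=Qy\ne0$. By (7) and (12),
$$\langle Ax,x\rangle=\langle Ax,y\rangle\le\|Ax\|\,\|y\|\le\Gamma\langle Ax,x\rangle\frac{\|y\|}{\|x\|}.$$
Hence $\|Q\|\le\Gamma$, and $d\|R\|\le\Gamma$ by (8).

Next let $x=Gp\ne0$. Since $Sx=0$, Theorem 4 and (7) give
$$d\le\delta_A\!\left(\frac{x}{\|x\|}\right)\le\Gamma\frac{\langle Ax,x\rangle}{\|x\|^2}=\Gamma\frac{\langle p,x\rangle}{\|x\|^2}\le\Gamma\frac{\|p\|}{\|x\|}.$$
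So $d\|G\|\le\Gamma$, and $dc\le\Gamma$ by Lemma 5.

Finally, by Lemma 6 every quotient in (11) is the value of $dc$ for some $S$. ∎

If $A$ is coercive and $E$ is a Hilbert space, scalar constraints already give the supremum. Indeed, take a unit vector $x$ and $Sy=t\langle Ax,y\rangle$ with small $t>0$. Then $d=\sigma=t\|Ax\|$ and $x=m(t\langle Ax,x\rangle,0)$, so $dc\ge\|Ax\|/\langle Ax,x\rangle$.

We can now replace the sufficient conditions of [14] by a necessary and sufficient one. Let $\rho(E)$ be the Banach–Mazur distance from $E$ to a Hilbert space, with $\rho(E)=\infty$ if $E$ is isomorphic to none.

**COROLLARY 9.** *Let $\dim E\ge2$, and consider equality constraints with arbitrary $F$.*

*(a) Let $\mathcal A\subset N\setminus\{0\}$. Inequality (1) holds with fixed positive constants for all well-conditioned $(A,S)$ with $A\in\mathcal A$ if and only if $\bar\kappa=\sup_{A\in\mathcal A}\kappa(A)<\infty$. One may then take $C_1=1$ and $C_2=\sqrt{\bar\kappa}$.*

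*(b) For $A\ne0$, the identity $d=1/c$ holds for all well-conditioned $(A,S)$ if and only if $E$ is a Hilbert space and $A$ is a multiple of the Riesz map.*

*(c) $(\rho(E)-1)/2\le\inf_{A\ne0}\Gamma(A)\le\rho(E)$.*

*Proof.* Combine Theorem 8 with Lemma 7. For (c), coercive operators correspond to equivalent Hilbert norms, so $\inf_A\sqrt{\kappa(A)}=\rho(E)$. ∎

For example, on $L^q(0,1)$ with $1<q<\infty$ and $q\ne2$, no nonzero $A$ satisfies (1) uniformly in $S$. The next theorem gives the estimate that remains valid without coercivity.

**THEOREM 10.** *Let $P$ be well-conditioned, with equality constraints and $\ker S\ne\{0\}$. Then*
$$1\le dc\le\theta\|\Pi\|\le\theta\sqrt{\|A\|\,c}.$$
*In particular $d\le\theta\sqrt{\|A\|/c}$. In the Euclidean plane this is an equality for problems with $\|A\|=1$, $\|S\|=\sigma=8$ and $c$ arbitrarily large. On $\ell_\infty^2$ the factor $\theta=2$ cannot be lowered.*

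*Proof.* Let $x=Gp$. By (7), $\langle Ax,y\rangle=\langle Ax,\Pi y\rangle=\langle p,\Pi y\rangle$ for all $y$. That is, $Ax=\Pi^*p$. Theorem 4 and Lemma 3(a) give
$$d\|x\|\le\theta\|Ax\|\le\theta\|\Pi\|\,\|p\|,$$
so $d\|G\|\le\theta\|\Pi\|$.

Since $\Pi$ is a nonzero projection, $\|Q\|\le1+\|\Pi\|\le2\|\Pi\|$. In a Hilbert space, every bounded projection other than $0$ and $I$ has the same norm as its complement (see [11]), so there $\|Q\|=\|\Pi\|$. In both cases (8) gives $d\|R\|\le\theta\|\Pi\|$. Hence $dc\le\theta\|\Pi\|$.

By (2) and (7),
$$\|\Pi^*p\|^2=\|Ax\|^2\le\|A\|\langle p,x\rangle\le\|A\|\,c\,\|p\|^2,$$
which is the last inequality.

For sharpness apply Lemma 6 to $\langle Ay,y\rangle=y_2^2$, with $0<\varepsilon<1$. In the Euclidean plane, $x=(\sqrt{1-\varepsilon^2},\varepsilon)$ gives $d=\varepsilon$ and $c=\varepsilon^{-2}$. On $\ell_\infty^2$, $x=(1,\varepsilon)$ gives $c=\varepsilon^{-2}$ and, by (10), $d\ge2\varepsilon/(1+\varepsilon^2)$. Let $\varepsilon\to0$. ∎

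We return to arbitrary cones. The solution map is now nonlinear and may be multivalued, so the effects of $b$ and $p$ cannot be estimated separately.

**THEOREM 11.** *Let $P$ be well-conditioned, with arbitrary cones $D,K$ as in section 2. Then $dc\ge1$, and the following hold.*

*(a) If $A\ne0$, then $dc\le\Gamma(A)+1$.*

*(b) In every case, $dc\le3+\theta^2\|A\|/d$.*

*(c) If $E$ is a Hilbert space and $A$ is coercive, then*
$$dc\le\frac{\kappa+1}{2\sqrt{\kappa+1}-1}. \tag{13}$$
*For every $\kappa\ge10$, equality holds for a problem in the Euclidean plane with polyhedral cones and $F=\ell_\infty^2$.*

*Proof.* The lower bound is (6). Let $x\in m(b,p)$ with $\|x\|=1$, and put
$$\beta=\|b\|/d,\qquad\tau=\|p\|/d,\qquad t=\beta+\tau,\qquad a=\langle Ax,x\rangle,\qquad\delta=\delta_A(x).$$
By homogeneity, $dc$ is the supremum of $1/t$ over all such $x,b,p$. All the asserted upper bounds are at least 1, so we may assume $t<1$.

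Since $\operatorname{dist}(Sx,K)\le\|b\|$, Theorem 4 gives
$$\delta\ge d(1-\beta)>0. \tag{14}$$
Since $\sigma\ge d$, (4) provides a feasible $z$ with $\|z\|\le\beta$. By (3),
$$\langle Ax-p,x\rangle\le\langle Ax-p,z\rangle. \tag{15}$$
Hence $a\le\|Ax\|\beta+\|p\|(1+\beta)$. Divide by $\delta\ge\|Ax\|$ and use (14) to obtain
$$\frac a\delta\le\beta+\tau\,\frac{1+\beta}{1-\beta}. \tag{16}$$

(a) Assume $\Gamma=\Gamma(A)<\infty$, so that $a/\delta\ge1/\Gamma$. If $\beta\ge1/\Gamma$, there is nothing to prove. Otherwise (16) gives
$$\tau\ge\Big(\frac1\Gamma-\beta\Big)\frac{1-\beta}{1+\beta}\ge\Big(\frac1\Gamma-\beta\Big)(1-2\beta).$$
As $\Gamma\ge1$,
$$t\ge\frac1\Gamma-2\beta\Big(\frac1\Gamma-\beta\Big)\ge\frac1\Gamma-\frac1{2\Gamma^2}\ge\frac1{\Gamma+1}.$$

(b) We may assume $t<1/3$. By (2) and Lemma 3(a), $\delta^2\le\theta^2\|A\|a$. Together with (14) and (16) this gives
$$d\le\frac{\theta^2\|A\|}{1-\beta}\cdot\frac a\delta\le\theta^2\|A\|\,t\,\frac{1+\beta}{(1-\beta)^2}\le\frac{\theta^2\|A\|\,t}{1-3t}.$$
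Hence $1/t\le3+\theta^2\|A\|/d$.

(c) Here $\delta=\|Ax\|$. Put $s=\|p\|/\|Ax\|$. By (14), $\tau\ge s(1-\beta)$, so
$$t\ge1-(1-\beta)(1-s). \tag{17}$$
In particular $s<1$, and $w=Ax-p$ is nonzero.

Let $h=(\kappa+1)^{-1/2}$ and $\gamma=2\arcsin h\le\pi/2$. Then $\sin\gamma=2\sqrt\kappa/(\kappa+1)$. By the definition of $s$, by Lemma 7(b) and by (15), respectively,
$$\angle(w,Ax)\le\arcsin s,\qquad\angle(Ax,x)\le\frac\pi2-\gamma,\qquad\angle(w,x)\ge\frac\pi2-\arcsin\beta.$$
The triangle inequality for angles yields $\arcsin\beta+\arcsin s\ge\gamma$.

The function $u\mapsto\log(1-\sin u)$ is decreasing on $[0,\pi/2)$. It is concave there, because its second derivative is $-1/(1-\sin u)$. Therefore $(1-\beta)(1-s)\le(1-h)^2$. By (17), $t\ge2h-h^2$, which proves (13).

It remains to construct the extremal problem. Let $\kappa\ge10$ and
$$\eta=\kappa^{-1/2},\qquad r=\sqrt{1+\eta^2},\qquad\omega=1/\eta-1/r.$$
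Then $\eta(\omega r+1)=r$ and $\omega\ge\sqrt{10}-1>2\sqrt{1.1}\ge2r$. In the Euclidean plane put $x=(\eta,1)$ and $e=(1,0)$. With $F=\ell_\infty^2$, take
$$A=\omega\operatorname{diag}(1,\eta^2),\qquad Sy=(y_1,\ y_1-2\eta y_2),$$
$$D=\{\lambda x+\xi e:\lambda,\xi\ge0\},\qquad K=\mathbb R^2_+.$$
Then $\kappa(A)=\kappa$. The point $\|b\|e$ is feasible for each $b$, so $\sigma\ge1$.

Let $y=\lambda x+\xi e\in D$. Pairing $Ay$ with the unit vector $(1,\eta)/r$ gives $\|Ay\|\ge\lambda\omega\eta r+\xi\omega/r$. The second coordinate of $Sy$ gives $\operatorname{dist}(Sy,K)\ge\lambda\eta-\xi$. Adding,
$$\|Ay\|+\operatorname{dist}(Sy,K)\ge\lambda r+\xi(\omega/r-1)\ge\lambda r+\xi\ge\|y\|.$$
Thus $\mu\ge1$. The problem is therefore well-conditioned, and $d\ge1$.

Now take $b=Sx=(\eta,-\eta)$ and $p=(0,\omega\eta^2)$. Then $Ax-p=\omega\eta e$, and every feasible $y$ has $y_1\ge\eta=x_1$. By (3), $x\in m(b,p)$. Since $r/\eta=\sqrt{\kappa+1}$,
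$$c\ge\frac{\|x\|}{\|b\|+\|p\|}=\frac{r}{\eta(2-\eta/r)}=\frac{\kappa+1}{2\sqrt{\kappa+1}-1}.$$
So equality holds in (13). ∎

The constant in (13) exceeds $(\kappa+1)/(2\sqrt\kappa)$, and the difference tends to $1/4$ as $\kappa\to\infty$. Thus the additive term in (a) cannot be omitted. The examples of Theorem 10 show that the factor $\theta^2$ in (b) is optimal as well.

## 6. The finite-dimensional setting

Consider equality constraints and Euclidean norms, with $S$ of full row rank. Then $\sigma$ is the least singular value of $S$. For $u,v\ge0$ we have $(u+v)^2=\inf_{0<t<1}\big(u^2/t+v^2/(1-t)\big)$. Hence, for a well-conditioned problem, Theorem 4 becomes
$$d^2=\min\left\{\lambda_{\min}(SS^T),\ \inf_{0<t<1}\lambda_{\min}\Big(\frac{A^2}{t}+\frac{S^TS}{1-t}\Big)\right\}.$$

We finish with Ritz approximations. Let $E,F$ be Hilbert spaces, and let $A$ be coercive with $\alpha=\inf_{\|x\|=1}\langle Ax,x\rangle$. Let $E_n\subset E$ be finite-dimensional subspaces with $S(E_n)\ne\{0\}$. The problem $P_n$ is obtained by restricting the quadratic form to $E_n$ and replacing $S$ by its restriction $S_n:E_n\to S(E_n)$. Let $d_n$ be its distance to the ill-conditioned problems on the same pair of spaces.

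**COROLLARY 12.** *Every $P_n$ is well-conditioned, and with $\kappa=\kappa(A)$,*
$$\frac1{\operatorname{cond}(P_n)}\le d_n\le\frac{\kappa+1}{2\sqrt\kappa}\cdot\frac1{\operatorname{cond}(P_n)}.$$
*The sequence $\operatorname{cond}(P_n)$ is bounded if and only if $\inf_n\sigma(S_n)>0$.*

*Proof.* We have $\sigma(S_n)>0$ and $\mu(P_n)\ge\alpha$, so $P_n$ is well-conditioned. Restriction does not increase $\kappa$. The inequalities therefore follow from Theorem 8 and Lemma 7(b). By (6), $\min\{\sigma(S_n),\alpha\}\le d_n\le\sigma(S_n)$, which gives the last assertion. ∎

The last condition is the discrete inf-sup condition of Brezzi [1]. It does not follow from well-conditioning of $P$. To see this, let $E=\ell_2$ and $A=I$. Choose a unit vector $v$ with no zero coordinate, and let $S$ be the orthogonal projection onto $F=v^\perp$. Then $\operatorname{cond}(P)=1$.

Let $E_n$ be spanned by the first $n$ basis vectors, and let $v_n$ be the projection of $v$ onto $E_n$. The operator $S_n$ is bijective, and
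$$\sigma(S_n)\le\frac{\|Sv_n\|}{\|v_n\|}\le\frac{\|v-v_n\|}{\|v_n\|}\to0.$$
Thus $\operatorname{cond}(P_n)\to\infty$ and $d_n\to0$. So the inequality $\operatorname{cond}(P_n)\le\operatorname{cond}(P)$ stated in [14, Theorem 15] fails without a further hypothesis. The two-sided comparison between $d_n$ and $1/\operatorname{cond}(P_n)$ stated there remains true, by Corollary 12.
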